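# How Far Convexity Can Be Relaxed in Calculating the Directions of Constancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a known convex set of symmetric $n\times n$ matrices with nonempty interior. For real analytic functions on $R^n$ with Hessians in $\Gamma$, the directions of constancy can be found deterministically from finitely many exact gradient evaluations if and only if no interior matrix of $\Gamma$ is singular. In that case $(n+1)(3n+2)/2$ evaluations suffice, and for some such $\Gamma$ at least $\lfloor (n+2)^2/8\rfloor$ are necessary.

**Key Words.** Directions of constancy, saddle functions, cones of nonsingular matrices, gradient, lower bounds.

## 1. Introduction

For a differentiable function $f:R^n\to R$, the *directions of constancy* form the subspace

$$D_f=\{d\in R^n:\ f(x+\alpha d)=f(x)\text{ for all }x\in R^n,\ \alpha\in R\}=\{d:\ \partial_df\equiv0\}.$$

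If $f$ is faithfully convex, for instance convex and analytic, then $D_f$ is the cone of directions of constancy that appears in optimality conditions and duality (e.g., Refs. 1–2). Wolkowicz (Ref. 3) showed that finitely many gradients then determine $D_f$, and more generally $D_f\cap\mathcal R(A_0)$ for a given $n\times p$ matrix $A_0$.

The first example of Ref. 3 suggests that convexity is not the right hypothesis. The function used there is concave in two variables and convex in the third, yet the answer obtained is correct. For other saddle functions the same algorithm fails (Example 4.2). We determine exactly which convex constraints on the Hessian, with nonempty interior, permit a finite algorithm for analytic functions.

Let $\Gamma$ be a convex set of symmetric $n\times n$ matrices with nonempty interior. Let $\mathcal F(\Gamma)$ be the class of real analytic $f:R^n\to R$ with $\nabla^2f(x)\in\Gamma$ for all $x$. Algorithms are deterministic and adaptive, know $\Gamma$, and receive exact answers. Only evaluations are counted. We prove the following.

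- If no interior matrix of $\Gamma$ is singular, then $(n+1)(3n+2)/2$ gradient evaluations find $D_f$ on $\mathcal F(\Gamma)$ (Theorem 4.1). The matrices may be indefinite, and the bound does not depend on $\Gamma$.
- Otherwise, no finite algorithm can even decide whether $D_f=\{0\}$ (Theorem 5.1).
- For a suitable $\Gamma$ of the first kind, $\lfloor(n+2)^2/8\rfloor$ evaluations are necessary (Theorem 5.2). Thus the order $n^2$ is sharp over all such $\Gamma$.

Both lower bounds allow derivatives of higher order. Sets $\Gamma$ with empty interior are not treated.

For polynomials, finding $D_f$ is the problem of essential variables, which can be solved from the coefficients or by randomization (Refs. 4–5). Random gradients are also used to estimate active subspaces (Ref. 6). Sampling does not certify that a direction lies in $D_f$, and producing a certificate is the difficulty here. Convex sets of nonsingular matrices occur in Clarke's inverse function theorem (Ref. 7) and in the theory of the Lyapunov equation (Ref. 8). Liouville theorems for degenerate Hessian equations are studied in Ref. 9. We know of no earlier finite test for the general classes considered here.

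The idea of cutting down a candidate subspace by gradients comes from Ref. 3. We also use a rank argument of Flanders (Ref. 10), blow-up and absorption in the manner of Simon (Ref. 11), and the usual indistinguishability argument for oracle lower bounds (e.g., Ref. 12).

## 2. Admissible Cones

Let $E\ne\{0\}$ be a Euclidean space. A closed convex cone $K$ of symmetric operators on $E$ is *admissible* if its interior is nonempty and contains no singular operator. If $\Gamma$ has no singular interior matrix, then the closed cone it generates is admissible, since the interior of that cone is $\bigcup_{t>0}t\operatorname{int}\Gamma$.

Fix an admissible $K$, and put $\Lambda=K\cap(-K)$. Fix $H_0$ of operator norm 1 and $\rho\in(0,1]$ such that the open ball of radius $\rho$ about $H_0$ lies in $K$.

A *$K$-function* is a $C^\infty$ function $u$ on an open convex set with $\nabla^2u\in K$. Integration gives

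$$\nabla u(y)-\nabla u(x)=H(y-x)\quad\text{for some }H\in K.$$

Averages of translates of a $K$-function are $K$-functions. So is the sum of a $K$-function and a quadratic with Hessian in $\Lambda$. Here, *quadratic* means a polynomial of degree at most two. A continuous function is a *weak $K$-function* if its mollifications are $K$-functions. This property is preserved by locally uniform limits.

For a subspace $N\neq\{0\}$, let $H_N$ be the compression of $H$ to $N$. Let $K_N$ be the closure of $\{H_N:H\in K\}$, and put $\Lambda_N=K_N\cap(-K_N)$. The interior of $K_N$ consists of the compressions of interior points of $K$. We call $N$ *regular* if $K_N$ is admissible.

**Lemma 2.1.**

(a) For $H\in K$, $\lambda>0$ and $z\in E$, we have $|(H+\lambda H_0)z|\ge\rho\lambda|z|$.

(b) Every nonzero kernel of an element of $K$ is regular.

(c) $\Lambda$ contains no nonzero positive semidefinite operator.

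**Proof.** (a) Let $z\ne0$ and $q=(H+\lambda H_0)z$. A multiple $Y$ of a reflection satisfies $Yz=q$ and $\|Y\|=|q|/|z|$. If $\|Y\|<\rho\lambda$, then $H+\lambda H_0-Y$ is a singular interior point of $K$.

(b) Let $\bar H\in K$ have kernel $N\ne\{0\}$. For $H\in\operatorname{int}K$ and $\epsilon>0$, the determinant

$$\det(\bar H+\epsilon H)=\epsilon^{\dim N}\big(\det\bar H_{N^\perp}\det H_N+O(\epsilon)\big)$$

has a fixed sign. Hence the determinant does not take both signs on $\operatorname{int}K_N$. But it takes both signs near every singular symmetric operator.

(c) Suppose that $BB^T\in\Lambda$. For $H\in\operatorname{int}K$ and all real $\tau$,

$$0\neq\det(H+\tau BB^T)=\det H\,\det(I+\tau B^TH^{-1}B).$$

So the symmetric matrix $B^TH^{-1}B$ vanishes for an open set of $H$. This forces $B=0$. $\square$

**Lemma 2.2.** A smooth function on an open convex set whose Hessian lies in $\Lambda$ is quadratic.

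**Proof.** Let $c$ be the third derivative at some point, and put $C_z=c(z,\cdot,\cdot)\in\Lambda$. Note that $C_zy=C_yz$. Take $z$ for which $C_z$ has maximal rank, and let $V=\ker C_z$.

For any $y$, the Schur complement of the $V^\perp$ block of $C_z+\epsilon C_y$ is $\epsilon(C_y)_V+O(\epsilon^2)$. It vanishes by maximality of the rank. Thus $c(\cdot,V,V)=0$, and $C_{z+v}$ annihilates $V$ for every $v\in V$. For a dense set of $v\in V$ its rank is still maximal, so its range is $V^\perp$.

By Lemma 2.1(b), there is $v_0\in V$ with $H_0(z+v_0)\in V^\perp$; take $v_0=0$ if $V=\{0\}$. For $v$ in the dense set, choose $y$ with

$$H_0(z+v_0)=C_{z+v}y=C_y(z+v).$$

Then $(H_0-C_y)(z+v)=H_0(v-v_0)$, and Lemma 2.1(a) gives $\rho|z+v|\le|v-v_0|$. Letting $v\to v_0$ yields $z\in V$. So $c(z,z,z)=0$ for a dense set of $z$, and $c=0$. $\square$

By mollification, Lemma 2.2 also applies to continuous functions whose distributional Hessian takes values in $\Lambda$.

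**Lemma 2.3.** If $u$ is a $K$-function near the closed ball $B(x,r)$, then

$$|\nabla u(x)|\le64\rho^{-2}r^{-1}\operatorname{osc}_{B(x,r)}u.$$

In particular, a bounded $K$-function on $E$ is constant.

**Proof.** We may assume that $x=0$, $r=1$ and $g=\nabla u(0)\ne0$. Let $\omega>0$ be the oscillation, and put $\eta=\rho/8$. Write $g=\lambda H_0y_0$, with $\lambda>0$ and $|y_0|=1/2$.

The function $u(y)+2\omega|y-y_0|^2/\eta^2$ attains its minimum over $B(y_0,\eta)$ at an interior point $y$. There, $|\nabla u(y)|\le4\omega/\eta$. Write $\nabla u(y)-g=Hy$, with $H\in K$. Then

$$\tfrac38\rho\lambda\le|(H+\lambda H_0)y|=|\nabla u(y)+\lambda H_0(y-y_0)|\le4\omega/\eta+\lambda\rho/8.$$

Hence $|g|\le\lambda/2\le64\omega/\rho^2$. $\square$

The next lemma supplies the direction in which a candidate $v$ will be tested.

**Lemma 2.4.** For each $v\ne0$ there are a regular subspace $N\ni v$, a nonzero $w\in N$ and a constant $\gamma$ such that, for all $H\in K_N$,

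$$\|H\|\le\gamma|Hv|,\qquad \operatorname{dist}(H,\Lambda_N)\le\gamma\langle w,Hv\rangle.\tag{1}$$

In particular, $\langle w,Hv\rangle\ge0$, with equality exactly when $H\in\Lambda_N$.

**Proof.** Let $N$ be a regular subspace of least dimension containing $v$. Suppose that $0\ne H\in K_N$ and $Hv=0$. By Lemma 2.1(b), applied to $K_N$, the kernel of $H$ is a smaller such subspace. This is impossible, and compactness gives the first inequality.

Consequently, $K_Nv$ is a closed convex cone in $N$. Take $w$ in the relative interior of its dual cone. If $H\in K_N$ and $\langle w,Hv\rangle=0$, then $-Hv=H'v$ for some $H'\in K_N$. Thus $H+H'=0$, and $H\in\Lambda_N$. Compactness of the set of unit vectors in $K_N\cap\Lambda_N^\perp$ gives the second inequality. Finally, $w\ne0$ because $K_N\ne\Lambda_N$. $\square$

## 3. Estimate along a Segment

On a segment, a convex function is controlled by its gradients at the two ends. We show that every admissible cone has this property.

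**Proposition 3.1.** For $x_0,x_1\in E$ there is a constant $C$ such that every $K$-function $u$ on $E$ satisfies

$$|u(x)-u(x_0)|\le C\big(|\nabla u(x_0)|+|\nabla u(x_1)|\big),\qquad x\in[x_0,x_1].$$

By translation and scaling, we may take the segment to be $[0,e]$, with $|e|=1$. Apply Lemma 2.4 to $e$, and restrict $u$ to the resulting subspace. Thus, **throughout this section, (1) holds with $N=E$, $v=e$ and $|w|=1$.** Note that $\gamma\ge1$. Constants never depend on $u$.

Write $x=se+x'$ with $x'\perp e$, and put $\omega(s)=\min(s,1-s)$. Let $a(u)=|\nabla u(0)|+|\nabla u(e)|$. We first show that

$$|\partial_wu(x)|\le2a(u)+2\gamma\frac{|x'|}{\omega(s)}|\nabla u(x)|\qquad\text{if }0<s<1,\ |x'|\le\frac{\omega(s)}{2\gamma}.\tag{2}$$

Indeed, $\nabla u(x)-\nabla u(0)=H(e+x'/s)$ for some $H\in K$. By (1),

$$\|H\|\le2\gamma\big(|\nabla u(x)|+a(u)\big),\qquad \partial_wu(x)-\partial_wu(0)\ge-\|H\|\,|x'|/s.$$

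This gives the lower bound for $\partial_wu(x)$. The same argument at the endpoint $e$ gives the upper bound.

**Lemma 3.1.** For each $\epsilon>0$ there is $L\ge1$ with the following property. If a $K$-function satisfies $|\nabla u|\le M$ and $|\partial_wu|\le M/L$ on the cylinder

$$\{x+\sigma e+y':\ |\sigma|<Lr,\ y'\perp e,\ |y'|<r\},$$

then $|\nabla u(y)-\nabla u(x)|\le\epsilon M$ for $|y-x|\le r/2$.

**Proof.** Normalize so that $x=0$, $r=M=1$ and $u(0)=0$. Suppose that $u_k$ is a counterexample for $L=k$. A subsequence converges locally uniformly on the infinite cylinder to a Lipschitz weak $K$-function $u$ with $\partial_wu=0$.

By (1), the Hessian of $u$ lies in $\Lambda$. By Lemma 2.2, it is a constant $B$. Since the gradient is bounded, $Be=0$, and (1) gives $B=0$. Hence $u$ is affine, and $u_k-u$ is a $K$-function. Lemma 2.3 shows that $\nabla u_k\to\nabla u$ uniformly on $B(0,1/2)$, a contradiction. $\square$

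Let $L_0$ correspond to $\epsilon=1/36$, and put

$$\delta=1/(2\gamma L_0),\qquad d(x)=\delta\omega(s)-|x'|,\qquad\Omega=\{x:d(x)>0\}.$$

The set $\Omega$ is an open double cone about the segment.

**Lemma 3.2.** Let $u$ be a $K$-function on $E$, and let $A=\max_{[0,e]}|\nabla u|$. Then $|\nabla u(x)|\le L_0A/d(x)$ on $\Omega$.

**Proof.** Let $\Phi(\tau)$ be the maximum of $|\nabla u|$ on $[0,e]\cup\{d\ge\tau\}$. Suppose that $d(x)\ge\tau>0$. The cylinder about $x$ with $r=\tau/4$ and $L=L_0$ lies in $\{d\ge\tau/2\}$. By (2), Lemma 3.1 applies on it with $M=\Phi(\tau/2)+4L_0A$.

Moving $x$ toward the axis by at most $\tau/8$, we reach either $[0,e]$ or $\{d\ge9\tau/8\}$. Therefore,

$$\Phi(\tau)\le\Phi(9\tau/8)+\big(\Phi(\tau/2)+4L_0A\big)/36.$$

The number $S=\sup_{0<\tau\le1}\tau\Phi(\tau)$ is finite, and $\Phi(\tau)=A$ for $\tau>1/2$. Multiplying the last inequality by $\tau\le1/2$ gives

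$$S\le\max\{A,\ 17S/18+L_0A/18\}.$$

So $S\le L_0A$. $\square$

**Lemma 3.3.** Let $u_k$ be $K$-functions on $E$, with $|\nabla u_k|$ uniformly bounded on $[0,e]$ and $a(u_k)\to0$. Then a subsequence of the maps $s\mapsto\nabla u_k(se)$ converges locally uniformly on $(0,1)$ to an affine map.

**Proof.** By Lemma 3.2, the gradients are locally uniformly bounded on $\Omega$. After subtracting constants and passing to a subsequence, $u_k\to u$ locally uniformly there.

Fix a compact subinterval of $(0,1)$ and $\epsilon>0$. On cylinders of radius $r$ about the corresponding points $se$, (2) gives $|\partial_wu_k|\le o(1)+O(r)$. So Lemma 3.1 applies for some small fixed $r$ and all large $k$. The maps $\nabla u_k(se)$ are therefore locally equicontinuous, and we may assume that they converge locally uniformly to a continuous map $G(s)$. By (2), $\langle w,G\rangle=0$.

For $\phi\in C_c^\infty(-\eta,\eta)$, put

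$$u^\phi(x)=\int\phi(\sigma)u(x-\sigma e)\,d\sigma .$$

Fix $s_0\in(\eta,1-\eta)$, and work in a small ball about $z=s_0e$. If $\phi\ge0$, then $\nabla^2u_k^\phi\in K$, and $(\nabla^2u_k^\phi)e=\nabla u_k^{\phi'}$ is uniformly bounded. By (1), $\nabla^2u_k^\phi$ is uniformly bounded. The same holds for every $\phi$, since a test function is the difference of two nonnegative ones. Hence $\nabla u^\phi$ is Lipschitz and is the uniform limit of $\nabla u_k^\phi$.

Now fix $\phi\ge0$, and let $h=u^\phi$. The functions $h$, $\partial_eh=u^{\phi'}$ and $\partial_e^2h=u^{\phi''}$ have Lipschitz gradients, and $\nabla h(se)=(\phi*G)(s)$. Let $B\in K$ be a limit point of $\nabla^2u_k^\phi(z)$. Then

$$Be=\nabla\partial_eh(z)=(\phi*G)'(s_0).$$

Thus $\langle w,Be\rangle=0$, and $B\in\Lambda$. Almost everywhere, $\nabla^2h-B\in K$, so (1) gives

$$\|\nabla^2h(x)-B\|\le\gamma|\nabla\partial_eh(x)-\nabla\partial_eh(z)|\le C|x-z|.$$

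Consider the weak $K$-functions

$$U_r(x)=r^{-3}\big[h(z+rx)-h(z)-r\langle\nabla h(z),x\rangle-\tfrac12r^2\langle x,Bx\rangle\big].$$

They satisfy $\|\nabla^2U_r(x)\|\le C|x|$ almost everywhere. Along a sequence $r\to0$, they converge in $C^1_{\rm loc}(E)$ to a weak $K$-function $U$ with the same bound. Since $\langle e,Be\rangle=\partial_e^2h(z)$, we get

$$\partial_e^2U(x)=\langle b,x\rangle,\qquad b=\nabla\partial_e^2h(z)=(\phi*G)''(s_0).$$

The Hessian of any mollification of $U$ is therefore affine along each full line parallel to $e$. Its values lie in $K$, so its slope lies in $\Lambda$. By Lemma 2.2, $\partial_eU$ is quadratic.

It follows that $\partial_w\partial_eU$ is affine. It is also nonnegative and $O(|x|)$, so it vanishes. By (1) and Lemma 2.2, $U$ is quadratic, and $b=0$. Thus $\phi*G$ is affine for every $\phi\ge0$, and so is $G$. $\square$

**Proof of Proposition 3.1.** Put $F(s)=\nabla u(se)$. For a compact interval $J$, let $\operatorname{dev}(J)$ be the uniform distance on $J$ from $F$ to the affine maps, and let

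$$m(J)=\int_J\langle w,F'(s)\rangle\,ds.$$

The integrand is nonnegative by (1).

First, we show that for each $\epsilon>0$ there is $C_\epsilon$ such that

$$\operatorname{dev}(J')\le\epsilon\operatorname{dev}(J)+C_\epsilon m(J)\tag{3}$$

whenever $J'\subset J$ stays at distance at least $|J|/20$ from the ends of $J$. By scaling, we may take $J=[0,1]$ and $J'=[1/20,19/20]$.

If (3) fails, there are $u_k$ with $\operatorname{dev}_k(J)=1$, $\operatorname{dev}_k(J')>\epsilon$ and $m_k(J)\to0$. Write $F_k(1)-F_k(0)=H_ke$, with $H_k\in K$. By (1), $\operatorname{dist}(H_k,\Lambda)\to0$. Subtracting a quadratic with Hessian in $\Lambda$ changes neither $\operatorname{dev}$ nor $m$. So we may arrange that $F_k(0)=0$ and $F_k(1)\to0$. Then $|F_k|\le2+o(1)$ on $J$, and Lemma 3.3 contradicts $\operatorname{dev}_k(J')>\epsilon$. This proves (3).

Next, for integers $j$, put

$$t_j=2^j/(1+2^j),\qquad J_j=[t_{j-1},t_{j+1}],\qquad J_j^*=[t_{j-2},t_{j+2}].$$

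The lengths of consecutive intervals $[t_j,t_{j+1}]$ differ by a factor of at most 2, so (3) applies to $J_j\subset J_j^*$. Let $\ell_j$ be a best affine approximation to $F$ on $J_j$, with error $d_j$. Since $F$ is smooth, $\sum d_j<\infty$. Moreover,

$$|\ell_j-\ell_{j+1}|\le d_j+d_{j+1}\quad\text{on }[t_j,t_{j+1}].\tag{4}$$

Hence $\operatorname{dev}(J_j^*)\le C_0(d_{j-1}+d_j+d_{j+1})$, for an absolute constant $C_0$. Summing (3) with $\epsilon=1/(6C_0)$ gives

$$\sum_jd_j\le C\,m([0,1])\le C\,a(u).$$

If $j<0$, the interval $[0,t_{j+1}]$ is at most four times as long as $[t_j,t_{j+1}]$. So (4) extends to it, up to an absolute factor. The same is true of $[t_j,1]$ if $j\ge0$. Telescoping now yields $|F-\ell_0|\le Ca(u)$ on $(0,1)$, and hence on $[0,1]$.

Evaluating at the two ends bounds $\ell_0$. Thus $|F|\le Ca(u)$ on $[0,1]$, with a larger $C$, and integration completes the proof. $\square$

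## 4. Algorithm

In this section, $K$ is an admissible cone on $R^n$ and $f\in\mathcal F(K)$. Fix $v\ne0$, and take $N$ and $w=w(v)$ from Lemma 2.4. They depend only on $K$ and $v$.

Let $\mathcal Q$ be the space of quadratics on $N$ with Hessian in $\Lambda_N$. It is closed under differentiation. By Lemma 2.1(c), *every nonnegative member of $\mathcal Q$ is constant*. Define

$$Z=\{x\in R^n:\ \text{the function }t\mapsto f(x+t)\text{ on }N\text{ belongs to }\mathcal Q\}.$$

The algorithm rests on three facts. Two gradients can certify that a point lies in $Z$. The set $Z$ is affine. If $Z=R^n$, then $\partial_vf$ is quadratic.

**Lemma 4.1.** If $\partial_vf(x)=\partial_vf(x+w)$, then $x\in Z$.

**Proof.** Put $u(t)=f(x+t)$ for $t\in N$. The function $\partial_w\partial_vu$ is nonnegative and has integral zero over $[0,w]$. By analyticity, it vanishes on the whole line $\ell$ through $0$ and $w$. So $\nabla^2u\in\Lambda_N$ on $\ell$.

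The points of $\ell$ minimize $\partial_w\partial_vu$, so its gradient $\partial_w(\nabla^2u\,v)$ vanishes there. Thus $\nabla^2u\,v$ is constant on $\ell$. By (1), so is $\nabla^2u$. Subtracting a member of $\mathcal Q$, we may assume that $u$, $\nabla u$ and $\nabla^2u$ vanish on $\ell$.

Suppose that $u\not\equiv0$. Let $k\ge3$ be the least order of a derivative that is not identically zero on $\ell$. Let $P\ne0$ be the Taylor form of degree $k$ at a point of $\ell$. All derivatives of order $k-1$ vanish on $\ell$, so $\partial_wP=0$. By rescaling, $P$ is a $K_N$-function. Since $\partial_w\partial_vP=0$, its Hessian lies in $\Lambda_N$. This contradicts Lemma 2.2. $\square$

**Lemma 4.2.** The set $Z$ contains the line through any two of its points.

**Proof.** First, let $x\in Z$, and let $Y$ belong to the dual cone of $K_N$. The function $\langle Y,(\nabla^2f)_N\rangle$ is nonnegative on $R^n$ and vanishes on $x+N$. So its first derivatives vanish on $x+N$. As $Y$ is arbitrary, $(\nabla^2\partial_zf)_N\in\Lambda_N$ on $x+N$, for every $z\in R^n$. By Lemma 2.2,

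$$\partial_zf(x+\cdot)\in\mathcal Q\qquad(x\in Z,\ z\in R^n).\tag{5}$$

Let $\mathcal M$ be the set of finitely supported probability measures $\mu$ on $N$ such that $\int q\,d\mu=q(0)$ for all $q\in\mathcal Q$. For $\mu\in\mathcal M$, define the $K$-function

$$f_\mu(x)=\int f(x+t)\,d\mu(t).$$

By (5), $f_\mu$ and $f$ have the same value and gradient at every point of $Z$.

Let $x_0,x_1\in Z$ and $x\in[x_0,x_1]$, and put $h(t)=f(x+t)$. Proposition 3.1 gives a constant $C_1$ such that

$$\Big|\int h\,d\mu\Big|\le C_1\qquad\text{for all }\mu\in\mathcal M.$$

Let the components of the map $Q$ form a basis of $\{q\in\mathcal Q:q(0)=0\}$. The convex hull of $\{(Q(t),h(t)):t\in N\}$ misses the ray $\{(0,r):r>C_1\}$. By separation, there is $(\alpha,\beta)\ne0$ such that

$$\langle\alpha,Q(t)\rangle+\beta h(t)\le\beta r\qquad(t\in N,\ r>C_1).$$

Clearly, $\beta\ge0$. If $\beta=0$, then $-\langle\alpha,Q\rangle$ is a nonnegative member of $\mathcal Q$ vanishing at $0$, which forces $\alpha=0$. Hence $\beta>0$, and $h\le q_+$ for some $q_+\in\mathcal Q$. Likewise, $h\ge q_-$ for some $q_-\in\mathcal Q$.

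The nonnegative function $q_+-q_-$ is constant. So $h-q_+$ is a bounded $K_N$-function, and it is constant by Lemma 2.3. Thus $[x_0,x_1]\subset Z$. By analyticity, the relation $(\nabla^2f(x+t))_N\in\Lambda_N$ extends from the segment to the line. $\square$

**Lemma 4.3.** If $Z=R^n$, then $\partial_vf$ is quadratic.

**Proof.** Differentiating twice with respect to $x$ shows that every entry of $t\mapsto\nabla^2f(x+t)$ lies in $\mathcal Q$. For $Y$ in the dual cone of $K$, the function $\langle Y,\nabla^2f(x+\cdot)\rangle$ is a nonnegative member of $\mathcal Q$, and so is constant on $N$. Hence $\nabla^2\partial_vf(x)\in\Lambda$ for all $x$, and Lemma 2.2 applies. $\square$

With $e_1,\dots,e_n$ the unit vectors of $R^n$, put

$$X_1=\{0,e_1,\dots,e_n\},\qquad X_2=X_1\cup\{e_j+e_k:j\le k\}.$$

The set $X_2$ has $(n+1)(n+2)/2$ points, and a quadratic vanishing on it is zero. Let an $n\times p$ matrix $A_0$ be given.

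**Algorithm**

*Initialization.* Evaluate $\nabla f$ on $X_2$. Let $V$ consist of the vectors of $\mathcal R(A_0)$ orthogonal to all these gradients. Set $W=\{0\}$.

*General step.* If $W=V$, stop. Otherwise, choose $v\in V\setminus W$, and evaluate $\nabla f$ at the $n+1$ points of $w(v)+X_1$.

*Case (i).* If all the new gradients are orthogonal to $v$, replace $W$ by $W+\operatorname{span}\{v\}$ and repeat.

*Case (ii).* Otherwise, replace $V$ by its subspace orthogonal to the new gradients and repeat.

*Conclusion.* $D_f\cap\mathcal R(A_0)=V$.

**Theorem 4.1.** Let $\Gamma$ be a convex set of symmetric matrices whose interior is nonempty and contains no singular matrix. Let $K$ be the closed cone generated by $\Gamma$. For every $f\in\mathcal F(\Gamma)$, the algorithm finds $D_f\cap\mathcal R(A_0)$ with at most

$$(n+1)(n+2)/2+p(n+1)$$

gradient evaluations. For $A_0=I$, this number is $(n+1)(3n+2)/2$.

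**Proof.** We show that

$$W\subset D_f\cap\mathcal R(A_0)\subset V$$

throughout. The second inclusion holds because every gradient is orthogonal to $D_f$.

In Case (i), $\partial_vf$ vanishes at $x$ and at $x+w(v)$, for each $x\in X_1$. So $X_1\subset Z$ by Lemma 4.1, and $Z=R^n$ by Lemma 4.2. By Lemma 4.3, $\partial_vf$ is quadratic. It vanishes on $X_2$, hence identically, and $v\in D_f$. This proves the first inclusion.

Each step lowers $\dim V-\dim W$, which is initially at most $p$. $\square$

**Remark 4.1.** Particular cones may need fewer evaluations. Let $J$ be a known diagonal matrix with entries $\pm1$, and suppose that $f$ is analytic and $G=J\nabla f$ is monotone. This covers convex functions and saddle functions with a known splitting.

Put $w=Jv$, and suppose that $\partial_vf(0)=\partial_vf(w)=0$. Then $\langle G(\alpha w),w\rangle=0$ for all $\alpha$, and monotonicity gives

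$$\alpha\,\partial_vf(x)+\langle G(\alpha w),x\rangle\le\langle G(x),x\rangle.$$

Taking $x=\pm e_j$ shows that $G(\alpha w)/\alpha$ is bounded as $\alpha\to\pm\infty$. In the limit, $\partial_vf$ lies between two linear functions, and so is linear. Initializing on $X_1$ and making one evaluation per step therefore finds $D_f$ with at most $2n+1$ evaluations.

**Example 4.1.** The first example of Ref. 3 is

$$f(x)=-\big(4+(x_1+x_2)^2\big)^{1/2}+x_1+x_2+x_3^2 .$$

It is described there as convex, but $\partial_1^2f<0$. It belongs to $\mathcal F(K)$, where $K$ consists of the $H$ with negative semidefinite leading $2\times2$ block and $H_{33}\ge0$. This cone is admissible: with $J=\operatorname{diag}(-1,-1,1)$, the symmetric part of $JH$ is positive definite for interior $H$.

Take $A_0=I$. Since $\nabla f(0)=(1,1,0)$ and $\nabla f(e_3)=(1,1,2)$, the initialization leaves the line $V$ spanned by $v=(1,-1,0)$. We may take $N=V$ and $w=-v$. Case (i) occurs, and $D_f=V$.

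**Example 4.2.** The function

$$f(x)=x_1+x_1^2+\tfrac1{20}\cos2\pi x_1-x_2-x_2^2$$

is convex in $x_1$ and concave in $x_2$, and $D_f=\{0\}$. Starting from $\nabla f(0)=(1,-1)$, the algorithm of Ref. 3 restricts $f$ to the diagonal. The restriction is $\frac1{20}\cos2\pi s$, whose derivative vanishes at the integers. That algorithm therefore returns the diagonal. The algorithm above stops at its initialization with $V=\{0\}$.

## 5. Lower Bounds

In this section, one *evaluation* may return the value of $f$ and all its derivatives at a point, up to any finite order chosen by the algorithm.

**Theorem 5.1.** Suppose that the interior of $\Gamma$ contains a singular matrix. Then no deterministic algorithm decides whether $D_f=\{0\}$, for all $f\in\mathcal F(\Gamma)$, with finitely many evaluations.

**Proof.** Let $H$ be such a matrix, and run the algorithm on $f_0(x)=\frac12\langle x,Hx\rangle$. Here, $D_{f_0}\ne\{0\}$. Suppose that it stops after evaluating derivatives of order less than $2k$ at $x^1,\dots,x^l$. Put

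$$\phi(x)=\exp(-|x|^2)\prod_{j=1}^l|x-x^j|^{2k}.$$

The Hessian of $\phi$ is bounded. Hence $f=f_0+\epsilon\phi\in\mathcal F(\Gamma)$ for small $\epsilon>0$, and $f$ gives the same answers as $f_0$.

If $d\in D_f$, then $\langle Hd,x\rangle+\epsilon\partial_d\phi(x)\equiv0$. Since $\partial_d\phi$ is bounded, $Hd=0$ and $\partial_d\phi\equiv0$. But $\phi$ is nonzero and tends to zero at infinity, so $d=0$. The algorithm errs on $f$ or on $f_0$. $\square$

**Theorem 5.2.** For every $n$ there is an admissible cone $K$ on $R^n$ such that every deterministic algorithm that finds $D_f$ on $\mathcal F(K)$ makes at least $\lfloor(n+2)^2/8\rfloor$ evaluations on some quadratic function.

**Proof.** Write $n=2a+b$, with $a\ge0$ and $b\ge1$, and $x=(y,t,z)\in R^a\times R^b\times R^a$. Put $\hat y=y/|y|$, with $\hat y=0$ if $y=0$. Define

$$w(x)=(y,\ t,\ -z+2|t|\hat y),\qquad K=\{H:\langle w(x),Hx\rangle\ge0\text{ for all }x\}.$$

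For $H_0=\operatorname{diag}(I,I,-\frac12I)$,

$$\langle w(x),H_0x\rangle\ge|y|^2+|t|^2+\tfrac12|z|^2-|t||z|\ge|x|^2/6.$$

Since $|w(x)|\le3|x|$, the matrix $H_0$ is interior to $K$. For any interior $H$, we have $H-\epsilon H_0\in K$ for some $\epsilon>0$. Thus $\langle w(x),Hx\rangle>0$ for $x\ne0$, and $K$ is admissible.

For a $b\times a$ matrix $A$ with $\|A\|\le1$, a vector $c\in R^b$ and an integer $k\ge1$, put

$$\beta(x)=\langle t,Ay+c\rangle,\qquad\theta(s)=(1+s^{2k})^{1/(2k)}-1,\qquad f(x)=\langle y,z\rangle+\theta(\beta(x)).$$

The function $\theta$ is analytic and convex, satisfies $|\theta'|<1$, and vanishes to order $2k$ at zero. Let $H$ be the Hessian of $f$ at any point, and evaluate $\theta'$, $\theta''$ and $\nabla\beta$ at that point. For every $x=(y,t,z)$,

$$\langle w(x),Hx\rangle=2|t||y|+2\theta'\langle t,Ay\rangle+\theta''\langle\nabla\beta,x\rangle^2\ge0.$$

So $f\in\mathcal F(K)$.

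Run the algorithm on $f_0=\langle y,z\rangle$, for which $D_{f_0}=\{0\}\times R^b\times\{0\}$. Suppose that it stops after fewer than $b(a+1)$ evaluations. Each evaluation point imposes one homogeneous linear equation $\beta=0$ on the $b(a+1)$ entries of $(A,c)$. Choose a nonzero solution with $\|A\|\le1$, and take $2k$ larger than every order requested.

Then $f$ gives the same answers as $f_0$. But $f$ depends on $t$, so $D_f\ne D_{f_0}$. Hence $b(a+1)$ evaluations are necessary. Taking $a+1$ to be an integer nearest to $(n+2)/4$ gives

$$b(a+1)=\lfloor(n+2)^2/8\rfloor.\qquad\square$$
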